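# Why so many?

Claude

*Autonomous unpublished manuscript*

# Functional Causality is $\Sigma_2^P$-Complete, with a Trichotomy for Counts over Self-Join-Free Joins

## ABSTRACT

Meliou, Gatterbauer, Moore and Suciu introduced *functional causes* to explain query results. They proved that recognizing a cause is NP-hard, and that for a SUM over one relation the problem is NP-complete but solvable in pseudo-polynomial time. We show that the general problem is $\Sigma_2^P$-complete, already for the networks of one fixed first-order query.

We then classify the conditions COUNT $\ge c$ and SUM $\ge c$ over every fixed self-join-free join, where all tuples may be removed and summed values are positive integers written in unary. Recognizing a cause of such a condition is (i) in PTIME, (ii) solvable in time $n^{O(\log n)}$ but, under the Exponential Time Hypothesis (ETH), not in time $n^{o(\log n)}$, or (iii) NP-complete. A simple syntactic test tells the cases apart. Under ETH the middle case is neither polynomial nor NP-hard, and it already contains COUNT over a chain of three relations. For the same queries, explaining a failed condition and computing responsibility are polynomial if the query is hierarchical and NP-hard otherwise.

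## 1. INTRODUCTION

A user who is surprised by a query result wants to know which tuples are behind it. Meliou et al. [15] answer this with functional causes. Roughly, a tuple is a cause if it becomes decisive after other changes that do not affect the result by themselves. Their main complexity theorem says that recognizing a cause is NP-hard [15, Thm. 3.8]. For aggregates they treat a single relation, where SUM is NP-complete but has a pseudo-polynomial algorithm [15, Thms. 4.6, 4.7].

This leaves two questions. How hard is the general problem? And which queries make it hard? The second question has an unexpected answer as soon as an aggregate ranges over a join.

EXAMPLE 1.1 (FREIGHT ROUTES). *A carrier stores its connections in Truck(plant, depot), Rail(depot, port) and Ship(port, market). It counts its routes with*

```
select count(*)
from   Truck natural join Rail natural join Ship
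```

*An analyst asks, "Why are there at least 1000 routes?" A connection is a cause if, after closing some others, at least 1000 routes remain with it and fewer than 1000 without it. With the threshold as part of the input, deciding this takes time $n^{\Theta(\log n)}$, where the lower bound assumes ETH. For routes with two legs the problem is polynomial, and for five legs it is NP-complete.*

**Summary and outline.** Section 2 recalls functional causes. Section 3 replaces the NP-hardness theorem of [15] by $\Sigma_2^P$-completeness (Theorem 3.1). Section 4 contains our main result, a trichotomy for the causes of COUNT $\ge c$ and of SUM $\ge c$ with unary positive values over all self-join-free joins (Theorem 4.3). Under ETH, it determines exactly which of these joins retain the pseudo-polynomial solvability found in [15]. The same section classifies WHY NO? questions and responsibility (Theorem 4.5). Section 5 compares with earlier work, and Sect. 6 lists open problems. All proofs are in the appendix.

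## 2. CAUSALITY

The definitions in this section are those of [15].

**General notions.** A *causal network* is a directed acyclic graph of Boolean variables. Its sources are the *inputs*. Every other node $U$ has a *structural equation* $F_U$, given as a circuit, that computes it from its parents. Unfolding the network into a tree, starting at the effect node $Y$, gives a formula $\Phi$ over the inputs. We write $\vec x^0$ for the actual assignment and $\vec x^0\oplus S$ for the result of inverting the inputs in $S$. The *causal path* of an input $X$ consists of $X$ and its descendants.

The *dissociation expression* $\Psi$ with respect to $X$ renames the other inputs of $\Phi$ as little as possible, subject to one rule: two occurrences may share a name only if, at the node where their branches join, neither branch contains $X$. Explicitly, at each occurrence of a node of the causal path, the arguments outside the causal path together receive one fresh copy of the inputs. Every copy starts with the actual value of its original.

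DEFINITION 2.1 (FUNCTIONAL CAUSE [15]). *A set $S$ of inputs other than $X$ is a* support *for $X$ if*

(a) $\Phi(\vec x^0\oplus(S\cup\{X\}))\ne\Phi(\vec x^0)$, *and*

(b) *$\Psi$ keeps the value $\Phi(\vec x^0)$ when any set of copies of variables in $S$ is inverted.*

*$X$ is a* cause *if it has a support. Its* responsibility *is $1/(1+|S|)$ for a smallest support $S$, and 0 if there is none.*

## 3. FORMAL PROPERTIES

### 3.1 Complexity

The *grounding* of a first-order sentence over a finite domain is the network that has one input for each possible tuple and turns quantifiers into AND and OR nodes. A database supplies the actual assignment.

THEOREM 3.1 (EXACT COMPLEXITY). *Deciding whether an input of a causal network is a functional cause is $\Sigma_2^P$-complete. Hardness holds even for the groundings of one fixed first-order sentence.*

So the problem is not in NP unless the polynomial hierarchy collapses. The upper bound also needs an argument, because $\Psi$ can have exponentially many variables.

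### 3.2 Monotone networks

The sentence in Theorem 3.1 uses negation. In monotone networks, condition (b) reduces to a single test.

LEMMA 3.2 (MONOTONE NETWORKS). *Suppose all structural equations are monotone, and let $e=\Phi(\vec x^0)$. A cause has actual value $e$, and so does every member of a smallest support. A set $S$ of inputs other than $X$, all with actual value $e$, is a support iff $\Phi(\vec x^0\oplus S)=e$ and (a) holds.*

The monotone case is therefore in NP. The next section locates the hardness within it for aggregate queries.

## 4. EXPLAINING AGGREGATES OVER JOINS

**Notation.** A *self-join-free join* $Q$ is a conjunction of atoms with distinct relation symbols, without projection, constants, or repeated variables inside an atom. We often identify an atom with its set of variables. A database is a set of tuples, and a *witness* is an assignment to all variables that satisfies $Q$.

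The aggregate $\Omega(D)$ is either COUNT, the number of witnesses in $D$, or SUM$(v)$, the sum of the values of a variable $v$ over these witnesses. Values of $v$ are positive integers *written in unary*. With binary values, a single relation is already hard [15]. The query and the aggregate are fixed, and $n$ is the length of the input.

As in [15], every tuple is an input variable. The condition $\Omega\ge c$, for an integer $c\ge1$, is computed by a monotone network with one AND node per possible witness and one threshold node. Call a database $D'$ *critical* for a tuple $t$ if
$$\Omega(D')\ \ge\ c\ >\ \Omega(D'\setminus\{t\}).$$
By Lemma 3.2, recognizing causes amounts to the following two problems.

DEFINITION 4.1 (WHY SO? AND WHY NO?).

- WHY SO?: *Given $D$, $c$ with $\Omega(D)\ge c$, and $t\in D$, is some $D'\subseteq D$ critical for $t$? The corresponding support is $D\setminus D'$.*
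- WHY NO?: *Given $D$, a listed tuple universe $T\supseteq D$, $c$ with $\Omega(D)<c$, and $t\in T\setminus D$, is some $D'$ with $D\subseteq D'\subseteq T$ critical for $t$? The corresponding support is $D'\setminus(D\cup\{t\})$.*

### 4.1 WHY SO?

The *query graph* $G_Q$ joins two variables if they share an atom. We use the standard characterization of acyclicity [3]: $Q$ is *acyclic* iff $G_Q$ is chordal (it has no chordless cycle of length at least 4) and every clique of $G_Q$ lies in an atom.

DEFINITION 4.2 (4-PATHS AND LOOSE VARIABLES). *A* 4-path *is an induced path $a,x,y,b$ of $G_Q$. Its* ends *are $a$ and $b$. A variable is* loose *if its neighbors are pairwise adjacent and it is not the summed variable.*

In an acyclic query, the neighbors of a variable are pairwise adjacent exactly when it lies in only one maximal atom, counting atoms with equal variable sets once.

THEOREM 4.3 (TRICHOTOMY). *Let $Q$ be a self-join-free join, and let $\Omega$ be COUNT, or SUM$(v)$ with unary positive values.*

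1. *If $Q$ is acyclic and has no 4-path, then* WHY SO? *is in PTIME.*
2. *If $Q$ is acyclic, has a 4-path, and every 4-path has a loose end, then* WHY SO? *is solvable in time $n^{O(\log n)}$. Under ETH it is not solvable in time $n^{o(\log n)}$ and is not NP-hard.*
3. *In all other cases* WHY SO? *is NP-complete.*

EXAMPLE 4.4 (CHAINS). *Consider $R_1(x_0,x_1),\dots,R_\ell(x_{\ell-1},x_\ell)$. For COUNT, the loose variables are $x_0$ and $x_\ell$. We get case 1 for $\ell\le2$, case 2 for $\ell=3,4$, and case 3 for $\ell\ge5$. For SUM$(x_0)$, the variable $x_0$ is no longer loose, and $\ell=4$ moves to case 3.*

**Intuition.** Finding a critical database can require hitting one exact value of the aggregate. Tuples that differ only in loose variables are interchangeable, so it only matters how many of each kind are kept. The aggregate has polynomially many values, and hence only $O(\log n)$ kinds ever need to be kept in part. In case 2, guessing these kinds leaves a polynomial problem. Conversely, polynomially large counts can force $\Theta(\log n)$ separate choices, which gives the matching lower bound. In case 3, polynomially many choices can be forced.

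### 4.2 WHY NO? and responsibility

A query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint.

THEOREM 4.5 (DICHOTOMY). *Let $Q$ and $\Omega$ be as in Theorem 4.3. If $Q$ is hierarchical, then* WHY NO? *and the responsibilities for both questions are computable in PTIME. Otherwise* WHY NO? *is NP-complete, and for each of the two questions so is deciding whether the responsibility reaches a given bound.*

The table illustrates both theorems for COUNT.

| Query | WHY SO? | WHY NO?, responsibility |
|---|---|---|
| $R(x,y),S(y,z)$ | PTIME | PTIME |
| $R(x),S(x,y),T(y)$ | PTIME | NP-complete |
| chain of 3 or 4 relations | $n^{\Theta(\log n)}$ under ETH | NP-complete |
| chain of 5 or more; triangle | NP-complete | NP-complete |

## 5. RELATED WORK

Our results connect three lines of research.

**Causality.** Eiter and Lukasiewicz [7] show that the original Halpern–Pearl definition is NP-complete in binary models. Aleksandrowicz et al. [2] show that the updated definition is $\Sigma_2^P$-complete for singleton causes. Feature relevancy for classifiers has the same complexity [11]. Theorem 3.1 is the counterpart for functional causes. As in [2], the universal quantifier comes from the subsets of the contingency. Thapa and Staab [20] study fixed queries with negation under a definition without this subset condition, and obtain NP-completeness.

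**Query explanations and aggregates.** Causes of a Boolean conjunctive query are computable in PTIME [16]. This is the threshold $c=1$ of our WHY SO? problem. Responsibility at that threshold is classified for self-join-free queries in [8, 14]. Aggregates have been studied for probabilistic evaluation [18] and for Shapley values [13].

Closest to Sect. 4 are two dichotomies for optimization problems. Hu et al. [10] minimize the number of deletions that remove at least a given number of answers. Abo Khamis et al. [1] maximize the count under a budget of insertions. Our dynamic program for hierarchical queries is of the kind used in [18, 1], and the use of balanced bicliques for non-hierarchical queries appears in [1]. Theorem 4.5 adapts these techniques.

Theorem 4.3 has a different boundary and needs different constructions. WHY SO? has no budget and no protected tuples, so unwanted deletions must be ruled out by the count alone. To our knowledge, causes of aggregate thresholds over joins have not been classified before.

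**Other.** The exchange argument in our quasi-polynomial algorithm follows the pigeonhole proof of Eisenbrand and Shmonin [6] for sparse integer solutions. Problems that need only $O(\log^2 n)$ nondeterministic bits are studied in [17], and ETH is used to place logical problems between P and NP-complete in [5]. Treating cyclic queries through chordless cycles and uncovered cliques is standard [3, 4].

## 6. CONCLUSIONS AND FUTURE WORK

Functional causality is $\Sigma_2^P$-complete in general. For COUNT and unary SUM thresholds over self-join-free joins, it has three levels of complexity, which are distinct under ETH. Thus, under ETH, no PTIME versus NP-complete dichotomy holds for these queries.

Our classification does not cover self-joins, COUNT DISTINCT, or non-monotone aggregates such as AVG. It is also open whether all problems of the middle level reduce to one another in polynomial time.

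## 7. REFERENCES

[1] M. Abo Khamis, J. Comer, P. G. Kolaitis, S. Roy, and V. Tannen. A unifying algorithm for hierarchical queries. arXiv:2506.10238, 2025.

[2] G. Aleksandrowicz, H. Chockler, J. Y. Halpern, and A. Ivrii. The computational complexity of structure-based causality. arXiv:1412.3076, 2014.

[3] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM*, 30(3), 1983.

[4] J. Brault-Baron. Hypergraph acyclicity revisited. *ACM Comput. Surv.*, 49(3), 2016.

[5] R. de Haan and J. Szymanik. Characterizing polynomial Ramsey quantifiers. arXiv:1601.02258, 2016.

[6] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 34(5), 2006.

[7] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. *Artif. Intell.*, 142(1), 2002.

[8] C. Freire, W. Gatterbauer, N. Immerman, and A. Meliou. A characterization of the complexity of resilience and responsibility for self-join-free conjunctive queries. arXiv:1507.00674, 2015.

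[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] X. Hu, S. Sun, S. Patwa, D. Panigrahi, and S. Roy. Aggregated deletion propagation for counting conjunctive query answers. arXiv:2010.08694, 2020.

[11] X. Huang, M. C. Cooper, A. Morgado, J. Planes, and J. Marques-Silva. Feature necessity & relevancy in ML classifier explanations. In *TACAS*, 2023.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[13] E. Livshits, L. Bertossi, B. Kimelfeld, and M. Sebag. The Shapley value of tuples in query answering. *Log. Methods Comput. Sci.*, 17(3), 2021.

[14] N. Makhija and W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. arXiv:2212.08898, 2022.

[15] A. Meliou, W. Gatterbauer, K. F. Moore, and D. Suciu. Why so? or Why no? Functional causality for explaining query answers. arXiv:0912.5340, 2009.

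[16] A. Meliou, W. Gatterbauer, K. F. Moore, and D. Suciu. The complexity of causality and responsibility for query answers and non-answers. *PVLDB*, 4(1), 2010.

[17] C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. Syst. Sci.*, 53(2), 1996.

[18] C. Ré and D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB J.*, 18(5), 2009.

[19] L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.*, 3(1), 1976.

[20] R. B. Thapa and S. Staab. Causal explanations for stratified Datalog. arXiv:2608.21141, 2026.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\Phi,\Psi$ | formula of a network and its dissociation expression |
| $G_Q$, $\mathrm{adj}(a)$ | query graph; neighbors of the variable $a$ in it |
| $W$, $W(u)$ | all witnesses of a database; those that use the tuple $u$ |
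| $Q_0$ | query with one atom for each maximal atom of $Q$ |
| $D_0$ | projections of $W$ onto the atoms of $Q_0$ |
| $[N]$ | $\{1,\dots,N\}$ |

## B. DETAILS SECTION 3

PROOF THEOREM 3.1 (EXACT COMPLEXITY). **Membership.** If $Y$ is not on the causal path, then (a) always fails. Otherwise fix $S$. For a node $U$ on the causal path, let $V_U\subseteq\{0,1\}$ be the set of values taken by the subexpression of $\Psi$ at $U$ when arbitrary copies of variables in $S$ are inverted. This set is the same for all occurrences of $U$.

The set $V_X$ contains only the actual value of $X$. At any other node $U$ of the path, each argument on the path has its own copies of the inputs, and the remaining arguments share one further copy. Hence $V_U$ consists exactly of the values of $F_U$ obtained as follows: give each parent $U'$ on the path a value in $V_{U'}$, and give the other parents their values under $\vec x^0\oplus S'$ for some $S'\subseteq S$. Condition (b) says that $V_Y\subseteq\{\Phi(\vec x^0)\}$.

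Guess $S$ and sets $V'_U$ with $V'_X=V_X$ and $V'_Y=\{\Phi(\vec x^0)\}$. Check (a). Then check, universally over $U$, the parent values and $S'$, that the rule above applied to the sets $V'$ produces only values in $V'_U$. If $S$ is a support, the sets $V_U$ pass. If a guess passes, induction gives $V_U\subseteq V'_U$, so $S$ is a support.

**Hardness.** Deciding $\exists\vec y\,\forall\vec z\ \theta$ for a DNF $\theta$ is $\Sigma_2^P$-complete [19]. We may assume $\vec z$ is nonempty. Our sentence is $(X\wedge\varphi_1)\vee\varphi_2$, where $X$ is a nullary relation and
$$\varphi_1=\mathit{Same}\wedge\exists s\,\Big(\mathit{Term}(s)\wedge\forall \ell\,\big((\mathit{Pos}(s,\ell)\to \mathit{On}(\ell))\wedge(\mathit{Neg}(s,\ell)\to\neg \mathit{On}(\ell))\big)\Big),$$
$$\varphi_2=\exists \ell,\ell'\,\big(\mathit{Pair}(\ell,\ell')\wedge \mathit{On}(\ell)\wedge \mathit{On}(\ell')\big).$$
The sentence *Same* says that each of *Term, Pos, Neg, Pair* equals a duplicate relation of its own.

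The domain consists of the terms of $\theta$, the literals $y_i,\bar y_i$, and the variables $z_j$. In the actual database:

- $X$ and *Same* are true, *On* is the whole domain, and *Term* lists the terms.
- $\mathit{Pos}(s,\ell)$ holds if $\ell$ is one of $y_i,\bar y_i,z_j$ and is a literal of $s$.
- $\mathit{Neg}(s,z_j)$ holds if $\bar z_j$ is a literal of $s$.
- *Pair* consists of all pairs $(y_i,\bar y_i)$ and $(z_j,z_j)$.

The sentence is true because $\varphi_2$ is. In $\Psi$, the subformulas $\varphi_1$ and $\varphi_2$ receive separate copies of the inputs. So $S$ is a support for $X$ iff inverting $S$ falsifies $\varphi_2$ and $\varphi_1$ is true after inverting any $S'\subseteq S$.

Let $S$ be a support. Taking singletons for $S'$ and using *Same* shows that $S$ contains only *On*-tuples. To falsify $\varphi_2$, it must contain every $\mathit{On}(z_j)$ and, for each $i$, one of $\mathit{On}(y_i),\mathit{On}(\bar y_i)$. Choose $\vec y$ so that the *On*-tuples of all its false literals lie in $S$. Given any $\vec z$, let $S'$ consist of these tuples and the $\mathit{On}(z_j)$ with $z_j$ false. After inverting $S'$, the value of $\varphi_1$ is $\theta(\vec y,\vec z)$, which is therefore true.

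Conversely, suppose $\forall\vec z\ \theta(\vec y,\vec z)$. Let $S$ consist of the *On*-tuples of the false literals of $\vec y$ and of all $z_j$. Inverting $S$ falsifies $\varphi_2$. For $S'\subseteq S$, make $z_j$ false iff $\mathit{On}(z_j)\in S'$. A term that is true under $(\vec y,\vec z)$ shows that $\varphi_1$ holds after inverting $S'$. □

PROOF LEMMA 3.2 (MONOTONE NETWORKS). Let $e=1$. The case $e=0$ is dual. Inverting all copies of the variables in a set $S'$ gives $\Psi$ the value $\Phi(\vec x^0\oplus S')$. So a support $S$ satisfies $\Phi(\vec x^0\oplus S)=1$, and then (a) and monotonicity force $X$ to have value 1.

Dropping from $S$ its members of value 0 preserves (b). It also preserves (a), since it lowers the assignment. So a smallest support has no such members.

Finally, suppose that all members of $S$ have value 1 and $\Phi(\vec x^0\oplus S)=1$. Since $\Psi$ is monotone, inverting only some of the copies also gives 1. This is (b). □

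## C. DETAILS SECTION 4

### C.1 Algorithms

LEMMA C.1 (MAXIMAL ATOMS). *The sub-databases of $D$ under $Q$ and the sub-databases of $D_0$ under $Q_0$ yield the same sets of witnesses.*

PROOF. A set $W'\subseteq W$ is the witness set of a sub-database iff it equals the join of its own projections onto the atoms. In this join, an atom is redundant when another atom containing it is kept. So $W$ is also the witness set of $D_0$, and the criterion is the same for both queries. □

Annotate each tuple $u$ with a pair $\lambda(u)\in\mathbb N^2$, written in unary. Let $\Lambda(D')$ be the sum, over the witnesses of $D'$, of the product of the annotations of their tuples. Sums and products are taken coordinatewise.

LEMMA C.2 (TABLES). *Fix a self-join-free join $Q$, possibly with nullary atoms.*

(a) *Let $Q$ be hierarchical, and give each tuple a cost in $\{0,1,\infty\}$ for keeping it and another for dropping it. In PTIME we can list all values $\Lambda(D')$ with $D'\subseteq D$, each with its minimum cost.*

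(b) *If only $Q_0$ is hierarchical, we can still list all values $\Lambda(D')$ in PTIME.*

PROOF. (a) Take an indeterminate for each tuple. We claim that the sum over all witnesses of the product of their indeterminates has a formula over $+$ and $\times$ that uses each indeterminate at most once. We build it recursively.

A single nullary atom gives an indeterminate or 0. If the atoms split into two groups without a common variable, we multiply the two formulas. Otherwise the query is connected, and by the hierarchy a variable with a maximal set of atoms occurs in every atom. We sum over its values. Different values involve disjoint sets of tuples and leave a hierarchical query with one variable fewer. This proves the claim, and the formula has polynomial size.

Now compute at each node a table of attainable pairs and their minimum costs. The leaf for $u$ attains $\lambda(u)$ by keeping $u$ and $(0,0)$ by dropping it. The two children of a node involve disjoint tuples, so we combine their entries in all ways. All numbers are at most $\prod_R(1+\sum_{u\in R}\|\lambda(u)\|_\infty)$, where $R$ ranges over the relations, so the tables have polynomial size. Tuples absent from the formula take their cheaper option.

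(b) Assign each atom of $Q$ to an atom of $Q_0$ that contains it. Annotate each tuple of $D_0$ with the product of the annotations of its projections onto the assigned atoms. Every witness keeps its product. Apply Lemma C.1 and (a). □

LEMMA C.3 (CLIQUES). *The maximal cliques of a chordal graph without 4-paths form a hierarchical query.*

PROOF. Otherwise there are adjacent $x,y$, a maximal clique containing $x$ but not $y$, and one containing $y$ but not $x$. By maximality, the first has a vertex $a$ not adjacent to $y$, and the second has a vertex $b$ not adjacent to $x$. Then $a,x,y,b$ is a 4-path or a chordless 4-cycle. □

For SUM$(v)$, fix one atom containing $v$, and let $w(u)$ be the $v$-value of $u$ if $u$ is a tuple of that atom. In all other cases let $w(u)=1$. The *standard annotation* is $\lambda(t)=(w(t),0)$ and $\lambda(u)=(w(u),w(u))$ for $u\neq t$. It gives $\Lambda(D')=(\Omega(D'),\Omega(D'\setminus\{t\}))$, which determines whether $D'$ is critical.

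PROOF THEOREM 4.3 (UPPER BOUNDS). The problem is always in NP, since we can guess $D'$. If $Q$ is acyclic, the atoms of $Q_0$ are the maximal cliques of $G_Q$. So case 1 follows from Lemmas C.3 and C.2(b) with the standard annotation.

For case 2, let $L$ be the set of loose variables. The graph $G_Q-L$ is chordal and has no 4-path.

**Step 1: Maximal atoms.** Fix an atom of $Q_0$ that contains the atom of $t$. Let $M$ be the set of its tuples in $D_0$ that extend $t$. A witness uses $t$ iff it uses a tuple of $M$. By Lemma C.1, $t$ is a cause iff some $D'\subseteq D_0$ satisfies
$$\Omega(D')\ge c>\Omega(D'\setminus M).\tag{1}$$

Divide each relation of $D_0$ into *classes* of tuples that agree on all variables outside $L$. Each loose variable lies in only one atom of $Q_0$, and $v\notin L$. Therefore
$$\Omega(D')=\sum_\alpha w(\alpha)\prod_{K\in Q_0}|D'\cap C_K(\alpha)|.\tag{2}$$
Here $\alpha$ ranges over assignments to the variables outside $L$, the set $C_K(\alpha)$ consists of the tuples of $K$ that agree with $\alpha$, and $w(\alpha)$ is 1 for COUNT and $\alpha(v)$ for SUM. In particular, $\Omega(D')$ depends only on the numbers $k_C=|D'\cap C|$ for the classes $C$.

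**Step 2: Enlarging $M$.** Let $M^*$ be the union of the classes that meet $M$. We claim that (1) has a solution iff the following has one:
$$\Omega(D')\ge c>\Omega(D'\setminus M^*).\tag{3}$$

By monotonicity, (1) implies (3). Conversely, let $D'$ satisfy (3). Choose an inclusion-minimal $D''$ with
$$(D'\setminus M^*)\cup M\ \subseteq\ D''\ \subseteq\ D'\cup M^*\qquad\text{and}\qquad\Omega(D'')\ge c.$$
It exists because $D'\cup M^*$ qualifies. If $D''\cap M^*=M$, then $D''\setminus M=D'\setminus M^*$, and $D''$ satisfies (1). Otherwise take $u\in(D''\cap M^*)\setminus M$ and a tuple $u'\in M$ of the same class. By (2) and minimality,
$$\Omega(D''\setminus M)\le\Omega(D''\setminus\{u'\})=\Omega(D''\setminus\{u\})<c.$$
So $D''$ satisfies (1) in this case too.

**Step 3: Few partial classes.** Put $F(D')=(\Omega(D'),\Omega(D'\setminus M^*))$ and $\omega=\Omega(D)\le n^{O(1)}$. Call a class $C$ *partial* if $0<k_C<|C|$. We claim that every value of $F$ is attained with at most $2\log_2(\omega+1)$ partial classes per relation.

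Fix all relations of $D'$ except one. Since $M^*$ is a union of classes, (2) gives $F=\sum_Ck_Cf_C$. The sum is over the classes of the remaining relation, and the vectors $f_C\in\mathbb N^2$ do not depend on their $k_C$. Partial classes have $k_C\ge1$, so the sum of $f_C$ over any set of partial classes lies in $\{0,\dots,\omega\}^2$.

If there are more than $2\log_2(\omega+1)$ partial classes, two different sets of them have the same sum. Remove their common members. Then add one tuple to each class of the first set and delete one from each class of the second. This does not change $F$. Repeat until one of these classes is empty or full, which lowers the number of partial classes. Continuing in this way, one relation after another, proves the claim.

**Step 4: Enumeration.** Try every choice of at most $2\log_2(\omega+1)$ classes per relation, together with a size $1\le s_C\le|C|$ for each. There are $n^{O(\log n)}$ choices. Put $s_C=|C|$ for all other classes. It remains to list the values of $F$ subject to $k_C\in\{0,s_C\}$.

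Consider the self-join-free join with one atom $K\setminus L$ for each $K\in Q_0$, and regard the classes as its tuples. Annotate $C$ with $s_Cw(C)\cdot(1,0)$ if $C\subseteq M^*$ and with $s_Cw(C)\cdot(1,1)$ otherwise, where $w$ is defined for this join as in the standard annotation. By (2), the values of $\Lambda$ are exactly the required values of $F$. The maximal atoms of this join are the maximal cliques of $G_Q-L$. So Lemmas C.3 and C.2(b) list the values in PTIME. We accept iff some listed value satisfies (3). □

### C.2 Encoding a graph in a join

We use two known facts. Deciding whether a bipartite graph contains the complete bipartite graph $K_{k,k}$, for given $k$, is NP-complete [9, GT24]. Under ETH, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [12].

Both lower bounds start from the following problem. We are given a bipartite graph with $m$ vertices, an integer $1\le k\le m$, an integer $\Gamma\ge0$, and an integer *offset* $0\le\gamma(i)\le\Gamma$ for each vertex $i$. A *solution* is a $K_{k,k}$ whose offsets sum to $\Gamma$. For $\Gamma=0$ this is the NP-complete problem above.

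**Padding.** Call the given vertices *real*, and put
$$\Delta=m+4k^2+4k\Gamma+2,\qquad N=6k\Delta.$$
Add $N$ *padding* vertices on each side, and join all padding vertices on opposite sides. Join each real vertex $i$ to enough opposite padding vertices to make its degree exactly $\Delta+\gamma(i)$. Call the resulting edge set $G$. Padding vertices have degree at least $N$, and $|G|\ge N^2$.

**Specifying a database.** We specify a database by a range for each variable and by constraints on pairs of adjacent variables. Variables that are not mentioned have a single value. The mentioned variables will always lie in one connected component of $G_Q$, the *active* component.

The database $D$ consists of the projections of all satisfying assignments onto the atoms. Each constraint lies inside an atom, so the witnesses $W$ of $D$ are exactly these assignments.

For SUM$(v)$ with $v$ in the active component, we may give positive integer *weights* to the values of $v$. A witness then has the weight of its $v$-value. All weights are 1 unless stated otherwise. A set $S$ of tuples *covers* $d$ if $\bigcup_{u\in S}W(u)$ has total weight exactly $d$.

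LEMMA C.4 (PIVOT). *Let $D$ be specified as above, with total witness weight $\omega$, and let $0<d<\omega$. In time polynomial in $|D|$ and $\omega$ we can rename the values of $D$ and construct $D^+\supset D$, a tuple $t\in D^+\setminus D$ and a threshold $1\le c\le\Omega(D^+)$ with the following property. For $S\subseteq D^+$, the database $D^+\setminus S$ is critical for $t$ iff $S\subseteq D$ and $S$ covers $d$.*

PROOF. For COUNT let $\beta=1$. If $v$ lies outside the active component, give it the value 1 and again let $\beta=1$. Otherwise let $v$ have $h$ values, put $\beta=1+h|W|$, and rename the $i$-th value, of weight $w_i$, to the integer $\beta w_i+i$. These integers are distinct, and none is a multiple of $\beta$. In every case, a set of witnesses of weight $\kappa$ contributes between $\beta\kappa$ and $\beta\kappa+\beta-1$ to $\Omega$.

Add the tuples of one new witness. It has the old values outside the active component and fresh values inside it, with $v=\beta$ if $v$ is inside. By connectivity, no witness mixes old and fresh values inside the component. So this is the only new witness, and it contributes $\beta$. Let $t$ be any new tuple, and let $c=\beta(\omega-d+1)$.

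If $S$ contains a new tuple, the new witness is lost, and both sides of the equivalence fail. If $S$ contains a tuple outside the active component, all witnesses are lost, and again both sides fail. Otherwise let the surviving old witnesses have weight $\kappa$ and contribution $s$. Then $D^+\setminus S$ is critical iff $s<c\le s+\beta$, which holds iff $\kappa=\omega-d$. □

DEFINITION C.5 (ENCODING). *Let $\tau\geq1$ be an integer, and call a set of witnesses* big *if it weighs at least $\tau N/2$. An* encoding of scale $\tau$ *is a specified database with a family of witness sets, called* blocks. *Each block is labeled by a real vertex and belongs to the side of its label. We require:*

E1. *Blocks on the same side are disjoint. A block labeled $i$ weighs $\tau(\Delta+\gamma(i))$.*

E2. *If two blocks on opposite sides meet, their labels are adjacent and their intersection weighs 1. One can select a block for each real vertex so that selected blocks with adjacent labels meet.*

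E3. *Every block equals $W(u)$ for some tuple $u$, and $W$ is big.*

*The encoding is* tight *if every $W(u)$ is a block or is big. It is* simple *if no block meets two blocks on the opposite side that have the same label.*

For an encoding of scale $\tau$, put
$$d=\tau(2k\Delta+\Gamma)-k^2 .$$
Then $0<d<\tau(2k+1)\Delta\le\tau N/2$. So Lemma C.4 applies, and a set that covers $d$ contains no tuple $u$ for which $W(u)$ is big.

LEMMA C.6 (COUNTING).

(a) *If there is a solution, then some union of $2k$ blocks weighs $d$.*

(b) *Let $\Gamma=0$ or $\tau>k^2$. If the union of a set of blocks weighs $d$, then the set has $k$ blocks on each side, any two of them on opposite sides meet, and the offsets of their labels sum to $\Gamma$.*

(c) *If $\Gamma=0$, the encoding is simple, and some union of blocks weighs $d$, then there is a solution.*

PROOF. (a) Take the selected blocks of the vertices of the solution, and use E1 and E2.

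(b) Let there be $r$ and $s$ blocks on the two sides, with offset sum $\sigma$, and let $e$ opposite pairs meet. Blocks on one side are disjoint and weigh at least $\tau\Delta$, so $r,s\le2k$. The union weighs $\tau((r+s)\Delta+\sigma)-e$. Hence
$$\tau\Delta(r+s-2k)=\tau(\Gamma-\sigma)+(e-k^2).$$
Since $0\le\sigma\le4k\Gamma$ and $0\le e\le4k^2$, the right side has absolute value less than $\tau\Delta$. So $r+s=2k$, and thus $e\le rs\le k^2$. We get
$$\tau(\Gamma-\sigma)=k^2-e\in[0,k^2].$$
If $\Gamma=0$, the left side is 0. If $\tau>k^2$, it is 0 by divisibility. So $\sigma=\Gamma$ and $e=k^2$. This forces $r=s=k$ and makes all opposite pairs meet.

(c) By (b) and simplicity, the labels on each side are distinct. By E2 they form a $K_{k,k}$. □

For a tight encoding, $t$ is thus a cause in the instance of Lemma C.4 iff some union of blocks weighs $d$. Every encoding below is computable in time polynomial in $N$ and has total weight polynomial in $N$.

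### C.3 Lower bounds

PROOF THEOREM 4.3 (CASE 2). Let $a,x,y,b$ be a 4-path. Specify $(x,y)\in G$ and $a,b\in[N]$. The blocks are the witness sets $\{a=\alpha,\,x=i\}$ and $\{b=\alpha,\,y=j\}$ for $\alpha\in[N]$ and real $i,j$. They form an encoding of scale $\tau=N>k^2$.

The encoding is tight. An atom containing $a$ contains neither $y$ nor $b$. If it contains $x$, each of its sets $W(u)$ has the form $\{a=\alpha,\,x=i\}$. This is a block if $i$ is real and is big if $i$ is a padding vertex. If the atom does not contain $x$, then $W(u)$ includes such a big set. Atoms containing $b$ are symmetric. If an atom contains neither $a$ nor $b$, varying both shows that $W(u)$ weighs at least $N^2$.

Now take a graph with $\nu$ vertices, and split them into $k=\lceil\sqrt\nu\rceil$ groups of size at most $k$, numbered $0,\dots,k-1$. For every group $g$ and every map $f$ from it to three colors, create a left vertex $(g,f)$ with offset $2^g$ and a right vertex $(g,f)$ with offset $2^{k+g}$. Join a left and a right vertex if their maps agree where both are defined and together properly color the subgraph induced by their groups. Let $\Gamma=2^{2k}-1$.

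A 3-coloring gives a solution, so some union of blocks weighs $d$. Conversely, take such a union and apply Lemma C.6(b). Its $2k$ offsets are powers of two that sum to $\Gamma$. If two were equal, $\Gamma$ would be a sum of $2k-1$ powers of two, although it has $2k$ ones in binary. So each group occurs exactly once on each side. All opposite labels are adjacent. Hence the two maps chosen for each group agree, and together the maps form a 3-coloring.

Here $m\le2k3^k$, so the instance has size $n=2^{O(k)}$. An $n^{o(\log n)}$ algorithm would decide 3-colorability in time $2^{o(k^2)}=2^{o(\nu)}$, contradicting ETH. If the problem were NP-hard, our upper bound would decide 3-colorability in quasi-polynomial time, again contradicting ETH. □

PROOF THEOREM 4.3 (CASE 3). Let $\Gamma=0$. By Lemmas C.4 and C.6, it suffices to give a tight, simple encoding.

**Case A: $Q$ is cyclic.** We choose variables $x,y$ and a set $I$ of variables in one of two ways.

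- Some clique lies in no atom. Take a minimal such clique $J$, so that $|J|\ge3$. Pick distinct $x,y\in J$, let $I=J\setminus\{x,y\}$, and require $(x,y)\in G$.
- There is a chordless cycle $x,z,y,z_1,\dots,z_r$ with $r\ge1$. Let $I=\{z\}$, and require $z_1=\dots=z_r=x$ and $(z_1,y)\in G$.

In both cases, let each variable of $I$ range over $[N]$. A witness is then given by an edge $(x,y)\in G$ and an assignment $\iota$ to $I$. Some atom contains $I\cup\{x\}$, and some atom contains $I\cup\{y\}$. An atom containing $I$ contains at most one of $x,y$ and none of the $z_i$.

The blocks are $\{x=i,\,I=\iota\}$ and $\{y=j,\,I=\iota\}$ for real $i,j$. They form an encoding of scale 1. It is simple, because blocks that meet have the same $\iota$.

For tightness, consider a tuple $u$. If its atom misses a variable of $I$, then $W(u)$ weighs at least $N$. If the atom contains $I$ and one of $x,y$, then $W(u)$ is a block or belongs to a padding vertex and is big. If the atom contains $I$ and neither of $x,y$, then $W(u)$ weighs $|G|$.

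**Case B: $Q$ is acyclic and has a 4-path $a,x,y,b$ with no loose end.** Let $I=\mathrm{adj}(a)\cap\mathrm{adj}(b)$. This set may be empty, and it contains none of $a,x,y,b$. We need two consequences of chordality.

*First, $I\cup\{a,x\}$ and $I\cup\{b,y\}$ are cliques, so each lies in an atom.* Two non-adjacent members of $I$ would form a chordless 4-cycle with $a$ and $b$. For $z\in I$, the only possible chords of the cycle $a,x,y,b,z$ are $zx$ and $zy$. If either is missing, there is a chordless cycle of length 4 or 5.

*Second, if $a$ is not the summed variable, it has non-adjacent neighbors $p_a,q_a$ such that $q_a$ has no neighbor in*
$$B=(\{b\}\cup\mathrm{adj}(b))\setminus\mathrm{adj}(a).$$
Since $a$ is not loose, it has two non-adjacent neighbors. The set $B$ is connected and contains neither $a$ nor a neighbor of $a$. If both of the two had a neighbor in $B$, a shortest path between them through $B$ would form, with $a$, a chordless cycle of length at least 4. This proves the claim. Since $b,y\in B$, we also get $q_a\notin I\cup\{x\}$.

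*The database.* Require $(x,y)\in G$. Let each variable of $I$ range over $[N^4]$, and let $a$ and $b$ range over $\{\mathit{light},\mathit{heavy}\}$. At the end $a$, proceed as follows.

- If $a$ is the summed variable, give *heavy* the weight $N^3$.
- Otherwise, if $p_a\in I\cup\{x\}$, make $q_a$ a *helper* of $a$ with range $[N^3]$.
- Otherwise, make $q_a$ and $p_a$ helpers of $a$, with ranges $[N^2]$ and $[N]$.

Each helper of $a$ must equal 1 when $a$ is light. Treat the end $b$ symmetrically, with $y$ in place of $x$. The helpers of $a$ lie in $\mathrm{adj}(a)\setminus(I\cup\{x\})$, and those of $b$ lie in $\mathrm{adj}(b)\setminus(I\cup\{y\})\subseteq B$. So no variable receives two ranges.

For fixed $x$, $y$ and $I$, the two ends are independent. Each contributes a factor 1 to the total weight when it is light and a factor $N^3$ when it is heavy. For real $i,j$ and assignments $\iota$ to $I$, define the blocks
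$$\{a=\mathit{light},\,x=i,\,I=\iota\}\qquad\text{and}\qquad\{b=\mathit{light},\,y=j,\,I=\iota\}.$$
Then E1 and E2 hold with $\tau=N^3+1$, and $W$ is big. Blocks that meet have the same $\iota$, which gives simplicity.

*Tightness.* Note that weight $N^4$ is big. Let $u$ be a tuple of an atom $K$. If $K$ misses a variable of $I$, varying that variable shows that $W(u)$ is big. So assume $I\subseteq K$.

Suppose first that $a\in K$ and $u$ makes $a$ light. Then $K$ is disjoint from $B$, and the helpers of $a$ equal 1. If $x\in K$, then $W(u)=\{a=\mathit{light},\,x=i,\,I=\iota\}$ for some $i$ and $\iota$. This is a block if $i$ is real and is big otherwise. If $x\notin K$, then $W(u)$ includes such a set for a padding vertex and is big. The case where $u$ makes $b$ light is symmetric. Applied to the atoms containing $I\cup\{a,x\}$ and $I\cup\{b,y\}$, this also proves E3.

In the remaining case, $u$ makes neither end light. Then it lies in a witness with both ends heavy, because changing an end from light to heavy violates no constraint. Starting from this witness, we vary variables outside $K$.

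- If $q_a$ is defined and lies in $K$, then $K$ contains neither $p_a$ nor any variable of $B$. The end $b$ contributes its full factor $N^3$. Since $I\subseteq K$, the variable $p_a$ is either a helper or $x$. If it is a helper, it contributes a factor $N$. If it is $x$, then $x,y\notin K$, and we can vary $(x,y)$ over $G$. Either way the weight is at least $N^4$.
- The case $q_b\in K$ is symmetric.
- Otherwise each end contributes at least $N^2$, through its variable $q$ or through its weight. Again the weight is at least $N^4$.

So the encoding is tight. □

### C.4 WHY NO? and responsibility

PROOF THEOREM 4.5 (DICHOTOMY). Let $Q$ be hierarchical. Apply Lemma C.2(a) with the standard annotation. For WHY SO?, dropping a tuple costs 1 and keeping it costs 0. For WHY NO?, work over $T$: dropping a tuple of $D$ costs $\infty$, keeping a tuple outside $D\cup\{t\}$ costs 1, and all other costs are 0. In both cases, the least cost of a critical database is the size of a smallest support. If no critical database has finite cost, $t$ is not a cause.

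Now let $Q$ be non-hierarchical. Membership in NP is clear. There are adjacent variables $x,y$, an atom $K_x$ containing $x$ but not $y$, and an atom $K_y$ containing $y$ but not $x$. Let $\Gamma=0$, and specify only $(x,y)\in G$. The blocks $\{x=i\}$ and $\{y=j\}$ for real $i,j$ form a simple encoding of scale 1.

Every $W(u)$ is a block, a big set or a single witness. For tuples of $K_x$ and $K_y$ only the first two occur, and these tuples give all blocks. Take $D^+$, $t$ and $c$ from Lemma C.4.

For WHY NO?, use the universe $D^+$. Let the absent tuples be $t$ and the old tuples of $K_x$ and $K_y$. The present tuples have no witness, so the condition is false. By Lemma C.4, $t$ is a cause iff some set of old tuples of $K_x$ and $K_y$ covers $d$. By Lemma C.6, this holds iff there is a solution. Hardness of WHY NO? responsibility follows, since $t$ is a cause iff its responsibility is at least $1/|D^+|$.

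For WHY SO? on $D^+$, the responsibility of $t$ is at least $1/(2k+1)$ iff some set of at most $2k$ old tuples covers $d=2k\Delta-k^2$. Such a set contains no tuple whose witness set is big. It contains no tuple with a single witness either, since it would then cover at most $(2k-1)\Delta+1<d$. So all its tuples give blocks, and by Lemma C.6 such a set exists iff there is a solution. □
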